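# A Second-Order Variational Approximation for Network Formation Models with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele and Zhu bounded the error of the mean-field approximation to the scaled log-normalizing constant of an exponential random graph model with covariates, two-stars and triangles. Their bound is of order $(\log n/n)^{1/5}$, and later general inequalities give $n^{-1/2}$. We compute the leading term of the error. With nonnegative externalities and an arbitrary bounded covariate matrix, adding one determinant per node and one sum over triangles to the mean-field objective leaves a remainder $O(n^{-1-\delta})$. This holds uniformly in the parameters, including at phase transitions. With externalities of any sign there are only two possible obstructions: exponentially many near-optimal solutions, and many nearly unstable nodes. For discrete covariates we evaluate the first as an entropy term. A structured approximation with a bounded number of auxiliary variables per node removes both, and has error $O(n^{-1-\delta})$ for all bounded parameters.

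*Keywords: networks, exponential random graphs, variational inference, mean-field corrections, symmetry breaking*

## 1. Introduction

This paper is about the accuracy of variational approximations for exponential random graph models (ERGMs). The likelihood of an ERGM involves a sum over all networks on $n$ nodes. Mele and Zhu (2023) replace this sum by a mean-field optimization problem, in a model where the payoff from each link depends on covariates. Using the nonlinear large deviations of Chatterjee and Dembo (2016), they prove that the resulting error in the scaled log-likelihood is $O((\log n/n)^{1/5})$.

General mean-field bounds have since been developed by Eldan (2018, 2020), Austin (2019), Jain, Koehler and Risteski (2019) and Augeri (2021). The best rate we know from this literature for the present model is $O(n^{-1/2})$, which follows from Augeri's inequality. Magnanini (2026) studies the leading-order theory of ERGMs with block structure. These results do not give the value of the error.

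Finer results exist for models without covariates and with nonnegative interactions, where the optimal link probabilities are constant (Mukherjee and Xu, 2023; Ding and Fang, 2024; Liu, Shao, Shi and Xu, 2026). The closest work is Miao and Zhao (2026). Their study of critical fluctuations uses an explicit finite-size correction, which is a function of the link density. Our correction reduces to theirs at constant matrices, and we claim nothing new in that case.

Our contribution is to determine the error in heterogeneous models and in models with negative externalities, where no reduction to a scalar problem is available. The covariate matrix need not have blocks or a limit. We never assume that the mean-field solution is unique or that its Hessian is nonsingular.

The correction is in the tradition of Thouless, Anderson and Palmer (1977) and Plefka (1982). Several tools in the proofs are also borrowed:

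- covering by spectral truncation (Cook and Dembo, 2020);
- approximate fixed points as a description of the model (Eldan and Gross, 2018);
- conditioning on noisy linear observations (Eldan, 2020; El Alaoui and Montanari, 2022);
- column sampling (Frieze, Kannan and Vempala, 2004).

The main step is a pair of matching local bounds, proved by revealing links one at a time. The upper bound is applied to a law selected by a perturbed maximization, in the spirit of Borwein and Preiss (1987).

Section 2 defines the model and the correction. Section 3 states the error bounds, Section 4 works out an example with symmetry breaking, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Network formation model and variational methods

### 2.1. Exponential random graph models

Let $\mathcal K$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. Its $0$–$1$ elements form the set $\mathcal G_n$ of networks. For a symmetric matrix $x$ with zero diagonal, $x_v$ is its $v$th column and $|x|^2=\sum_{u<v}x_{uv}^2$, with inner product $\langle\cdot,\cdot\rangle$. For vectors, $|\cdot|$ is the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

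The potential is
$$Q(x)=\sum_{u,v}\alpha_{uv}x_{uv}+\frac{\beta}{2n}\sum_{u,v,w}x_{uv}x_{vw}+\frac{2\gamma}{3n}\sum_{u,v,w}x_{uv}x_{vw}x_{wu},$$
with $\alpha$ symmetric. A network $g$ has probability $\pi_n(g)=e^{Q(g)}/Z$, and $\psi_n=n^{-2}\log Z$. Throughout we fix $B\ge1$ and assume
$$\max_{u,v}|\alpha_{uv}|\le B,\qquad|\beta|\le B,\qquad|\gamma|\le B .$$

### 2.2. Variational approximations

Let $h(x)=-x\log x-(1-x)\log(1-x)$. The mean-field approximation is
$$\psi_n^{MF}=n^{-2}\max_{\mathcal K}F,\qquad F(\mu)=Q(\mu)+\sum_{u<v}h(\mu_{uv}).$$
The proof of Theorem 3.1 in Mele and Zhu (2023) gives
$$-\frac{|\beta|+4|\gamma|}{n}\le\psi_n-\psi_n^{MF}\le C\Big(\frac{\log n}{n}\Big)^{1/5}.$$
The arXiv version prints the left side with a plus sign. The minus sign is needed, as Theorem 3.2 below shows for $\beta<0=\gamma$.

Theorem 2.6 of Augeri (2021) bounds $n^2(\psi_n-\psi_n^{MF})$ by a constant times the Rademacher width of $\nabla Q(\mathcal K)$. This width is $O(n^{3/2})$, because $\nabla Q-2\alpha$ is the off-diagonal part of a matrix of nuclear norm $O(n)$.

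### 2.3. The corrected approximation

For $\mu\in\mathcal K$ put $V_{uv}=\mu_{uv}(1-\mu_{uv})$ and
$$J=\frac{\beta\mathbf 1\mathbf 1^\top+4\gamma\mu}{n},\qquad V_v=\operatorname{diag}(V_{v1},\dots,V_{vn}),\qquad A_v=V_v^{1/2}JV_v^{1/2}.$$
The matrix $A_v$ measures the feedback among the links of node $v$. Let $\lambda_v$ be its largest eigenvalue.

Fix a small $\delta>0$, and set $\eta=n^{-2\delta}$ and $\ell(\lambda)=-\log\max\{1-\lambda,\eta\}$. The correction is
$$G(\mu)=\frac12\sum_v\operatorname{tr}\ell(A_v)+\Theta(\mu),\qquad\Theta(\mu)=\frac{8\gamma^2}{n^2}\sum_{w<u<v}V_{uv}V_{vw}V_{wu},$$
and the corrected approximation is
$$\psi_n^{C}=n^{-2}\max_{\mathcal K}(F+G).$$
We call node $v$ *marginal* if $\lambda_v>1-2\eta$. Every other node contributes exactly $-\frac12\log\det(I-V_vJ)$ to $G$.

Suppose for instance that all links have probability $p$, and that $V=p(1-p)$ satisfies $V(\beta+4\gamma p)<1$. Then
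$$G/n\to-\tfrac12\log\big(1-V(\beta+4\gamma p)\big)-2\gamma pV+\tfrac43\gamma^2V^3 .$$
After converting homomorphism counts to injective counts, this is formula (2.9) of Miao and Zhao (2026).

## 3. Theoretical results

In all statements, $\delta>0$ is sufficiently small and $c,C>0$ are constants. All three depend only on $B$.

### 3.1. Error of the corrected approximation

Define the set of near-optimal solutions
$$\mathcal M=\{\mu\in\mathcal K:F(\mu)\ge\max F-n^{7/4}\}.$$
Let $N_n$ be the least number of sets of $|\cdot|$-diameter at most $n^{49/50}$ that cover $\mathcal M$. Let $m_n$ be the largest number of marginal nodes of any $\mu\in\mathcal M$. Both numbers depend only on the mean-field problem.

**THEOREM 3.1.** *For all $\alpha,\beta,\gamma$ and $n\ge2$,*
$$-\frac{C}{n^{4/3}}\le\psi_n-\psi_n^C\le\frac{C}{n^{1+\delta}}+\frac{\log N_n+Cm_n\log n}{n^2}.$$
*Moreover $\log N_n\le Cn\log n$ and $-Cn\le G\le Cn\log n$.*

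Since $m_n\le n$, the theorem contains the rates of Section 2.2. Its purpose is to identify the error when $N_n$ and $m_n$ are small. The next theorem shows that this is automatic for a large class of models.

**THEOREM 3.2.** *Let $\alpha$ be arbitrary. Suppose that $\beta,\gamma\ge0$, or that $\max\{\beta,0\}+4|\gamma|\le2-1/B$. Then*
$$|\psi_n-\psi_n^C|\le Cn^{-1-\delta}\qquad\text{and}\qquad|\psi_n-\psi_n^{MF}|\le C/n .$$
*If $\beta,\gamma\ge0$, then also $\psi_n-\psi_n^{MF}\ge c(\beta+\gamma^2)/n-Cn^{-4/3}$.*

For fixed $\beta,\gamma\ge0$, not both zero, the mean-field error is therefore of exact order $1/n$. It equals $\psi_n^C-\psi_n^{MF}$ up to a factor $1+O(n^{-\delta})$. Critical points and coexisting phases are allowed. The theorem also covers every model with $\gamma=0$.

The scaled log-likelihood is $n^{-2}Q(g)-\psi_n$. Each error bound in this section is thus also a bound for the corresponding approximate log-likelihood, uniformly in the network $g$.

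### 3.2. Discrete covariates

With negative externalities, nodes with identical covariates may take different roles in the optimal solution. The number of ways to assign the roles then enters at the same order as $G$.

Suppose that $\alpha_{uv}$ depends only on the types $\tau_u,\tau_v$ of the two nodes. Define
$$S(\mu)=\sum_v\log\frac{\#\{u:\tau_u=\tau_v\}}{\#\{u:\tau_u=\tau_v,\ |\mu_u-\mu_v|<\eta^2\sqrt n\}} .$$

**THEOREM 3.3.** *Suppose that there are at most $\sqrt n$ types. For $\beta,\gamma$ of any sign,*
$$\Big|\psi_n-n^{-2}\max_{\mathcal K}(F+G+S)\Big|\le\frac{C}{n^{1+\delta}}+\frac{Cm_n\log n}{n^2}.$$

### 3.3. A structured approximation for all parameters

Mele and Zhu ask whether a structured mean-field approximation can converge faster than theirs. The following construction does, with no condition on $N_n$ or $m_n$.

Take a list $\mathbf v\in\{1,\dots,n\}^d$ of *landmark* nodes. Let $\phi$ range over the $0$–$1$ assignments of the links that meet a landmark. We identify $\phi$ with the $n\times d$ matrix of the landmarks' adjacency vectors, and let $\mathcal K_\phi$ be the set of $\mu\in\mathcal K$ that agree with it. Put
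$$U_\phi=3Bn^{-1/2}\,[\,\mathbf 1,\ d^{-1/2}\phi\,]\in\mathbb R^{n\times(d+1)} .$$
Define $G_\phi$ like $G$, with $J-U_\phi U_\phi^\top$ in place of $J$. Let $dY$ denote Lebesgue measure on $\mathbb R^{n\times(d+1)}$ divided by $(2\pi)^{n(d+1)/2}$, and set
$$\psi_n^{SMF}=n^{-2}\max_{\mathbf v}\log\sum_\phi\int\exp\Big(\max_{\mu\in\mathcal K_\phi}\big\{F(\mu)+G_\phi(\mu)-\tfrac12\|Y-\mu U_\phi\|_F^2\big\}\Big)dY .$$
Row $v$ of $Y$ is a noisy record of the degree of $v$ and of its numbers of common friends with the landmarks.

**THEOREM 3.4.** *There is $d$, depending only on $B$, such that for all $\alpha,\beta,\gamma$ and $n\ge 2$,*
$$|\psi_n-\psi_n^{SMF}|\le Cn^{-1-\delta}.$$

## 4. An example with symmetry breaking

Chatterjee and Diaconis (2013) showed that a strong penalty on triangles makes the network nearly bipartite. Theorem 3.3 applies in this regime.

**PROPOSITION 4.1.** *Let $\alpha_{uv}\equiv\alpha$ and $\beta=0$. For each sufficiently negative $\gamma$ we have $m_n=O(n^{7/8})$. Moreover*
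$$\lim_{\gamma\to-\infty}\limsup_{n\to\infty}\big|n(\psi_n-\psi_n^{MF})-\log2\big|=0,$$
*and the same holds with $\psi_n^C$ in place of $\psi_n^{MF}$.*

Here the error comes from each node's choice of side. In particular, the term $\log N_n$ cannot be dropped from Theorem 3.1, and Theorem 3.2 does not extend to all negative $\gamma$.

## 5. Conclusions and future work

We have identified the mean-field error up to a remainder $O(n^{-1-\delta})$. The formula is a single optimization for nonnegative externalities with arbitrary covariates, and for discrete covariates with few marginal nodes.

Three limitations remain. First, outside these cases our general formula is an integral in $O(n)$ dimensions, and we do not claim an efficient algorithm for it. Second, the exponent $\delta$ is small and has not been optimized. Third, we keep the parameters bounded, whereas Mele and Zhu also let them grow slowly with $n$. The properties of the estimator based on $\psi_n^C$ are a natural next question.

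## APPENDIX

### A.1. Notation and preliminary facts

We take $n$ large in terms of $B$; smaller $n$ are covered by increasing $C$. Put
$$\theta=n^{-1/200},\qquad r=n\theta^4=n^{49/50}.$$
The letter $L$ denotes a quantity $C\eta^{-p}$ with $p$ an absolute constant, and may change from line to line. Finitely many such quantities occur. We choose $\delta$ so small that each is $O(\theta^{-1/4})$. Thus $\log n\le L$ and $Ln\theta\le Cn^{1-\delta}$. One more restriction on $\delta$ appears in A.6.

Links $e=\{u,v\}$ with $u<v$ are ordered first by $v$ and then by $u$. The links at any given node then appear in the order of their other endpoints.

Sections A.1–A.3 apply to any potential of the form
$$\text{const}+\langle\alpha',x\rangle+\tfrac12\sum_vx_v^\top J_0x_v+\tfrac{2\gamma}{3n}\operatorname{tr}x^3,$$
where $|\alpha'_e|\le n^3$ and $J_0$ is symmetric with entries $O(1/n)$. In that case $J=J(\mu)=J_0+4\gamma\mu/n$. This generality is used only for Theorem 3.4.

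We have $|\operatorname{tr}A_v|+\|A_v\|_F\le C$, and $\lambda\le\ell(\lambda)\le\lambda+C\lambda^2\log n$ on the spectrum of $A_v$. Hence $-C\le\operatorname{tr}\ell(A_v)\le C\log n$, which gives the stated bounds on $G$.

Taylor's formula reads $Q(\mu+R)=Q(\mu)+\langle\nabla Q(\mu),R\rangle+W_\mu(R)$, where
$$W_\mu(R)=\frac12\sum_vR_v^\top JR_v+\frac{4\gamma}n\sum_{w<u<v}R_{uv}R_{uw}R_{vw}.$$
If all $|R_e|\le1$, then
$$|W_\mu(R)|\le C\min\{n\|R\|,\ |R|^2\}.\tag{A.1}$$

Let $P_\mu$ be the law with independent links and mean $\mu$, and let $\mathcal H$ denote entropy. For a law $\nu$ on $\mathcal G_n$ with mean $\mu$,
$$\mathcal L(\nu):=\mathbb E_\nu Q(X)+\mathcal H(\nu)=F(\mu)+\mathbb E_\nu W_\mu(X-\mu)-KL(\nu|P_\mu).\tag{A.2}$$
Write $Z(\mathcal C)=\sum_{g\in\mathcal C\cap\mathcal G_n}e^{Q(g)}$. By the Gibbs principle, $\log Z(\mathcal C)$ is the maximum of $\mathcal L$ over laws on $\mathcal C\cap\mathcal G_n$.

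Let $\mu,\mu'\in\mathcal K$ have midpoint $\bar\mu$ and difference $H$. Since $h''\le-4$,
$$F(\mu)+F(\mu')-2F(\bar\mu)\le\tfrac14\operatorname{tr}\big(HJ(\bar\mu)H\big)-|H|^2.\tag{A.3}$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$ and $J$ has entries $O(1/n)$,
$$\|A_v(\mu)-A_v(\mu')\|_F\le C|H|/n+C\big(|H_v|/\sqrt n\big)^{1/2}.\tag{A.4}$$

As $\|J\|_F\le C$, at most $k=k(B)$ eigenvalues of $J(\mu)$ exceed $1$. Let $\Phi(\mu)$ be an $n\times k$ matrix of corresponding orthonormal eigenvectors, padded with zero columns. The eigenvalue equation shows that its entries are $O(n^{-1/2})$. Also $J\preceq I+C\Phi\Phi^\top$.

The first lemma is a Cholesky factorization with entrywise bounds.

**LEMMA A.1.** *Let $K$ be symmetric with entries $O(L/n)$, and let $V$ be diagonal with entries in $[0,1/4]$. Suppose $V^{1/2}KV^{1/2}\preceq(1-1/L)I$. Then*
$$K=\Delta+\Gamma+\Gamma^\top-\Gamma^\top\tilde V\Gamma,\qquad\operatorname{tr}(V\Delta)=-\log\det(I-VK)+O(L/n),$$
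*where $\Delta$ is diagonal, $\Gamma$ is strictly lower triangular, both have entries $O(L/n)$, and $\tilde V=V(I-V\Delta)^{-1}$.*

*Proof.* Let $U_j$ be $V^{1/2}$ with its first $j$ entries set to zero, and put
$$K^{(j)}=K(I-U_j^2K)^{-1}=K+KU_j(I-U_jKU_j)^{-1}U_jK .$$
The last inverse has norm at most $L$, so $K^{(j)}$ has entries $O(L/n)$. Set $\Delta_{jj}=K^{(j)}_{jj}$, and $\Gamma_{ji}=K^{(j)}_{ji}$ for $i<j$. The rank-one update formulas give
$$K^{(j-1)}=K^{(j)}+\tilde V_{jj}K^{(j)}e_je_j^\top K^{(j)},\qquad\det(I-U_{j-1}^2K)=(1-V_{jj}\Delta_{jj})\det(I-U_j^2K).$$
Since $K^{(n)}=K$, the first formula yields $K^{(j)}_{ji}=K_{ji}+\sum_{l>j}\tilde V_{ll}\Gamma_{lj}\Gamma_{li}$ for $i\le j$. This is the factorization. The second yields $\det(I-VK)=\prod_j(1-V_{jj}\Delta_{jj})$, and we take logarithms. ∎

### A.2. The local lower bound

**LEMMA A.2.** *For every $\mu\in\mathcal K$ there is a law $q$, absolutely continuous with respect to $P_\mu$, such that*
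$$\mathcal L(q)\ge F(\mu)+G(\mu)-L\sqrt n,\qquad q(\|X-\mu\|>r)\le e^{-n}.$$

*Proof.* **Construction.** Put $M_v=e^{\ell(A_v)}-I$, so that $I+M_v\succeq cI$. Write $e^{\ell(\lambda)}-1=\lambda+\lambda^2\chi(\lambda)$, where $|\chi|\le L$. The matrix
$$K_v=J+JV_v^{1/2}\chi(A_v)V_v^{1/2}J$$
has entries $O(L/n)$, and $V_v^{1/2}K_vV_v^{1/2}=M_v$.

Apply Lemma A.1 to $-K_v$ with the order of the indices reversed. After changing signs and transposing, we obtain
$$K_v=\Delta_v+\Gamma_v+\Gamma_v^\top+\Gamma_v\tilde V_v\Gamma_v^\top,$$
with $\Gamma_v$ strictly lower triangular and $\operatorname{tr}(V_v\Delta_v)=\operatorname{tr}\ell(A_v)+O(L/n)$. Hence
$$\operatorname{tr}(V_v\Gamma_vV_v\Gamma_v^\top)=\operatorname{tr}M_v-\operatorname{tr}\ell(A_v)+O(L/n).\tag{A.5}$$

We generate the links in order. Let $\xi_e$ be $X_e$ minus its conditional mean given the earlier links, and let $\xi_{vv}=0$. For $u<v$ put
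$$a_{uv}=(\Gamma_v\xi_v)_u+(\Gamma_u\xi_u)_v+\frac{4\gamma}n\sum_{w<u}\xi_{uw}\xi_{vw}.$$
This depends only on earlier links. Link $e$ is formed with conditional probability $\mu_e+V_e\hat a_e$, where $\hat a_e=a_e1\{|a_e|\le\epsilon\}$. This defines $q$.

Each of the three parts of $a_e$ is a sum of at most $n$ martingale differences of size $O(L/n)$. So $\mathbb Ea_e=0$ and $|a_e|\le L$. By Azuma's inequality we can choose $\epsilon=Ln^{-1/2}$ such that $q(\hat a_e\ne a_e)\le n^{-20}$. We may therefore replace $\hat a$ by $a$ in the moments below. With $R_e=X_e-\mu_e=\xi_e+V_e\hat a_e$, we have $\mathbb ER_e=O(Ln^{-20})$ and $\mathbb ER_e^2=V_e+O(Ln^{-20})$.

**Moments.** Let $\mathbb E_0$ denote expectation when the $\xi_e$ are independent centered Bernoulli$(\mu_e)$ variables. Each conditional moment of $\xi_e$ of bounded order is within $O(\epsilon)$ of its $\mathbb E_0$ value. Conditioning backwards from the last link shows that $\mathbb E$ and $\mathbb E_0$ differ by $O(\epsilon)$ on any product of boundedly many $\xi$'s. Both vanish if no link is repeated.

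Each $a_e$ has $O(n)$ monomials with coefficients $O(L/n)$, and a given link occurs in $O(1)$ of them. Thus $\xi_ea_f$, and $\xi_e\xi_fa_g$ for $e\neq f$, contain $O(1)$ monomials with a repeated link. The products $a_ea_f$ and $\xi_ea_fa_g$ contain $O(n)$ such monomials. On all four products, $\mathbb E-\mathbb E_0=O(Ln^{-3/2})$.

Moreover $\mathbb E_0\,\xi_ea_fa_g=O(L/n^2)$, since only $O(1)$ of its monomials have every link repeated. Also $|\hat a_e\hat a_f\hat a_g|\le\epsilon^3$. Evaluating the remaining terms under $\mathbb E_0$ gives, for distinct $u,v,w$ and up to errors $O(Ln^{-3/2})$,
$$\mathbb ER_{vu}R_{vw}=V_{vu}V_{vw}(K_v)_{uw},\qquad\mathbb ER_{uv}R_{uw}R_{vw}=\frac{4\gamma}nV_{uv}V_{uw}V_{vw},$$
$$\mathbb Ea_{uv}^2=(\Gamma_vV_v\Gamma_v^\top)_{uu}+(\Gamma_uV_u\Gamma_u^\top)_{vv}+\frac{16\gamma^2}{n^2}\sum_{w<u}V_{uw}V_{vw}\qquad(u<v).$$

**Value.** These formulas give
$$\mathbb EQ(X)=Q(\mu)+\frac12\sum_v\operatorname{tr}(A_v+A_vM_v)+2\Theta+O(L\sqrt n).$$
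For the entropy, use $\mathcal H(q)=\sum_e\mathbb Eh(\mu_e+V_e\hat a_e)$. Uniformly in $\mu_e$,
$$h(\mu_e+V_ea)=h(\mu_e)+V_eh'(\mu_e)a-\tfrac12V_ea^2+O(|a|^3),$$
and $V_eh'(\mu_e)$ is bounded. With (A.5) this gives
$$\mathcal H(q)=\sum_eh(\mu_e)-\frac12\sum_v\operatorname{tr}\big(M_v-\ell(A_v)\big)-\Theta+O(L\sqrt n).$$
Add the two expressions. Since $A_v+A_vM_v-M_v=I-(I-A_v)e^{\ell(A_v)}\succeq0$, the first claim follows.

Finally, successive conditioning gives $\mathbb E_{P_\mu}(q/P_\mu)^2\le(1+\epsilon^2)^{n^2}\le e^{Ln}$. Hoeffding's inequality on a net of the sphere gives $P_\mu(\|X-\mu\|>r)\le e^{Cn-cr^2}$. The second claim follows by Cauchy–Schwarz. ∎

### A.3. The local upper bound

In the next two lemmas $\nu$ has mean $\mu$. We write $R=X-\mu$, $KL=KL(\nu|P_\mu)$, $D=KL+n$ and $\rho_v=(R_{vu})_{u<v}$. A quantity indexed by $v$ is *predictable* if it depends only on the links among nodes $1,\dots,v-1$. Matrices that act on $\rho_v$ are restricted to these indices.

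**LEMMA A.3.** *Let $t>0$.*

*(a) If $M$ is a fixed matrix indexed by links and $\|M\|\le t$, then*
$$|\mathbb E_\nu\langle R,MR\rangle-\mathbb E_{P_\mu}\langle R,MR\rangle|\le C(t\,KL+\|M\|_F^2/t).$$

*(b) If $M_v$ are predictable matrices with $\|M_v\|_F\le t$ $\nu$-almost surely, then*
$$\Big|\mathbb E_\nu\sum_v\big(\rho_v^\top M_v\rho_v-\operatorname{tr}(M_vV_v)\big)\Big|\le CtD .$$

*(c) If $z_v$ are predictable vectors, then $\mathbb E_\nu\sum_vz_v^\top\rho_v\le t\,KL+t^{-1}\mathbb E_\nu\sum_v|z_v|^2$.*

*Proof.* We use the entropy inequality
$$\mathbb E_\nu f\le KL+\log\mathbb E_{P_\mu}e^f.\tag{A.6}$$
We also use the exponential form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It states that if $\xi$ has independent centered coordinates bounded by $1$ and $\|M\|\le c$, then $\log\mathbb E\exp(\xi^\top M\xi-\mathbb E\xi^\top M\xi)\le C\|M\|_F^2$.

For (a), apply this to $\pm cM/t$. For (b), set $M_v=0$ wherever the bound fails, and apply it conditionally for each $v$. For (c), use Hoeffding's lemma conditionally, with $f=\sum_v(z_v^\top\rho_v/t-|z_v|^2/t^2)$. ∎

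**LEMMA A.4.** *Suppose that $\|R\|\le Cr$ $\nu$-almost surely, and that*
$$\mathbb E_\nu e^{\langle z,R\rangle}\le e^{n\theta^2|z|^2}\quad\text{for all }z.\tag{A.7}$$
*Let $J_1,\dots,J_n$ be symmetric with entries $O(1/n)$ and $V_v^{1/2}J_vV_v^{1/2}\preceq(1-\eta)I$. Define $W'$ like $W_\mu(R)$, with $J_v$ in the $v$th summand. Then*
$$\mathbb E_\nu W'-KL\le G'+Ln\theta,\qquad G':=\Theta(\mu)-\frac12\sum_v\log\det(I-V_vJ_v).$$

*Proof.* All expectations are under $\nu$. Apply Lemma A.1 to each pair $(J_v,V_v)$. Put $b_{vu}=(\Gamma_vR_v)_u$, and for $u<v$ put
$$c_{uv}=\frac{4\gamma}n\sum_{w<u}R_{uw}R_{vw},\qquad a_{uv}=b_{vu}+b_{uv}+c_{uv}.$$
The factorization gives the identity
$$W'=\frac12\sum_vR_v^\top\Delta_vR_v+\sum_ea_eR_e-\frac12\sum_{v,u}(\tilde V_v)_{uu}b_{vu}^2 .$$
Each $a_e$ depends only on earlier links, and $\log\mathbb E_{P_\mu}e^{aR_e}\le\frac12V_ea^2+|a|^3$. So (A.6) gives
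$$\mathbb E\sum_ea_eR_e\le KL+\mathbb E\sum_e\big(\tfrac12V_ea_e^2+|a_e|^3\big).$$

The quadratic form $\sum b_{vu}^2$ has operator norm at most $L$. Its squared Frobenius norm and its $P_\mu$-mean are at most $Ln$. Lemma A.3(a) gives $\mathbb E\sum b_{vu}^2\le LD$.

Expand $a_e^2$. The squares of the $b$'s cancel up to a factor $O(L/n)$. Since $\mathbb ER_e^2=V_e$, we are left with
$$\begin{aligned}\mathbb EW'\le{}&KL+G'-\Theta+LD/n+\mathbb E\sum_e|a_e|^3\\&+\mathbb E\sum_{u<v}V_{uv}\big(\tfrac12c_{uv}^2+b_{vu}c_{uv}+b_{uv}c_{uv}+b_{uv}b_{vu}\big).\end{aligned}\tag{A.8}$$

*Terms containing $c_{uv}$.* We have $(c_{uv})_{u<v}=T_v\rho_v$, where the predictable matrix $T_v$ has entries $\frac{4\gamma}nR_{uw}1\{w<u\}$. By dyadic splitting, the strictly lower triangular part of $R$ is a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $R$ on disjoint rows and columns. Hence
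$$\|T_v\|\le Cr\log n/n\le\theta,\qquad\|T_v\|_F\le C .$$
We apply Lemma A.3 three times.

- Part (b) with $M_v=T_v^\top V_vT_v$ gives $\frac12\mathbb E\sum V_{uv}c_{uv}^2=\Theta+O(\theta D)$. Here we use $\mathbb ER_{uw}^2=V_{uw}$ to evaluate the trace.
- Part (b) with $M_v=\Gamma_v^\top V_vT_v$ gives $\mathbb E\sum V_{uv}b_{vu}c_{uv}=O(L\theta D)$, because $\mathbb ET_v=0$.
- The vector $(b_{uv})_{u<v}$ is predictable. Part (c) with $z_v=T_v^\top V_v(b_{uv})_{u<v}$ and $t=\theta$ gives $\mathbb E\sum V_{uv}b_{uv}c_{uv}\le L\theta D$.

*The product of two rows.* Write $\sum_{u<v}V_{uv}b_{uv}b_{vu}=\langle R,MR\rangle$ with $M$ symmetric. The two factors in each summand use disjoint links, so $M$ has zero diagonal. Each pair of links arises from $O(1)$ pairs $(u,v)$. Thus $M$ has entries $O(L/n^2)$, and $\|M\|_F\le L$.

Split $M=M'+M''$, where $M'$ carries the eigenvalues of modulus greater than $\theta$. The nuclear norm of $M'$ is at most $L/\theta$. By (A.7), the covariance of $R$ has norm at most $2n\theta^2$. So $M'$ contributes at most $Ln\theta$.

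The $P_\mu$-mean of $\langle R,M''R\rangle$ is minus that of $\langle R,M'R\rangle$, and is therefore $O(L/\theta)$. By Lemma A.3(a), $M''$ contributes at most $C\theta\,KL+L/\theta$. The total is at most $L\theta D$.

*Third powers.* The linear form $b_{vu}$ has coefficients of squared norm at most $L/n$. By (A.7), $|b_{vu}|\le L\theta$ outside an event of probability $n^{-10}$. Since always $|b_{vu}|\le L$, we get $\mathbb E\sum|b_{vu}|^3\le L\theta D$.

Let $c_v^*=\max_{u<v}|c_{uv}|$. Under $P_\mu$, given the links among earlier nodes, Hoeffding's inequality bounds the mean of $\exp(cn(c_v^*)^2)$ by $2n$. So (A.6) gives $\mathbb E\sum_vn(c_v^*)^2\le LD$. Also
$$\sum_{u<v}|c_{uv}|^3\le(c_v^*)^2\sqrt n\,|T_v\rho_v|\le\theta n(c_v^*)^2 .$$
Hence $\mathbb E\sum|a_e|^3\le L\theta D$.

*Conclusion.* Inserting these bounds in (A.8) gives
$$\mathbb EW'\le G'+KL+\zeta(KL+n),\qquad\zeta=L\theta .$$
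Choose $L$ so that this also holds when $\eta$ is halved and the bounds on $J_v$ and $\gamma$ are doubled. Since $\zeta\le\eta/2$, we may then apply it to $(1+\zeta)J_v$ and $(1+\zeta)\gamma$. This changes $G'$ by at most $L\zeta n$, so
$$(1+\zeta)(\mathbb EW'-KL)\le G'+L\zeta n .$$
As $|G'|\le Ln$, the lemma follows. ∎

The Gibbs law need not satisfy (A.7). The next proof replaces it by a law that does, at small cost.

**LEMMA A.5.** *Let $\mathcal C\subset\mathcal K$ be compact and convex, with diameter at most $6r$ in operator norm. Let $\mu^0$ maximize $F$ on $\mathcal C$, and let $m$ be its number of marginal nodes. Then*
$$\log Z(\mathcal C)\le\max_{\mathcal C}(F+G)+Cm\log n+Ln\theta .$$

*Proof.* Since $G\ge-Cn$, we may assume $\log Z(\mathcal C)\ge F(\mu^0)-nr$. By (A.1)–(A.3) and the maximality of $\mu^0$, every law $\nu$ on $\mathcal C\cap\mathcal G_n$ with mean $\mu$ satisfies
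$$\mathcal L(\nu)\le F(\mu)+Cnr\le F(\mu^0)-|\mu-\mu^0|^2+Cnr.\tag{A.9}$$

Let $\Phi=\Phi(\mu^0)$. The *label* of node $v$ is the vector of integer parts of $\Phi^\top X_v$. It takes at most $n^C$ values. Consider pairs $(\nu,\mathcal S)$ such that:

- $\nu$ is a law on $\mathcal C\cap\mathcal G_n$;
- $\mathcal S$ is a set of nodes containing the marginal nodes of $\mu^0$;
- the labels of the nodes in $\mathcal S$ are $\nu$-almost surely constant.

With $\kappa=1/(n\theta^2)$, choose such a pair to maximize
$$\Psi=\mathcal L(\nu)+\kappa|\mu-\mu^0|^2+\kappa\sum_{v\in\mathcal S}|\mu_v-\mu_v^0|^2-\#\mathcal S .$$
The domain is a finite union of simplices, so the maximum is attained. The maximizer has three properties.

*It loses little.* Conditioning the Gibbs law on $\mathcal C$ on the most likely labels of the $m$ marginal nodes shows that $\Psi\ge\log Z(\mathcal C)-Cm\log n$. The two quadratic terms in $\Psi$ total at most $3\kappa|\mu-\mu^0|^2$. Comparison with (A.9) gives $|\mu-\mu^0|^2\le Cnr$. Since $\kappa nr=n\theta^2$,
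$$\mathcal L(\nu)-\#\mathcal S\ge\log Z(\mathcal C)-Cm\log n-Cn\theta^2.\tag{A.10}$$
As $\mathcal L(\nu)\le\log Z(\mathcal C)$, we also get $\#\mathcal S\le Cm\log n+Cn\theta^2$.

*It satisfies (A.7).* Every $\nu'\ll\nu$ is allowed with the same $\mathcal S$. Let $\mu'$ be its mean, and let $\omega$ be the gradient at $\mu$ of the two quadratic terms. The first-order condition says that $Q(g)-\log\nu(g)+\langle\omega,g\rangle$ is constant on the support of $\nu$. Hence
$$\mathcal L(\nu')-\mathcal L(\nu)=-KL(\nu'|\nu)-\langle\omega,\mu'-\mu\rangle .$$
Maximality now gives $KL(\nu'|\nu)\ge\kappa|\mu'-\mu|^2$. Therefore
$$\log\mathbb E_\nu e^{\langle z,R\rangle}=\max_{\nu'}\{\langle z,\mu'-\mu\rangle-KL(\nu'|\nu)\}\le|z|^2/(4\kappa).$$

*Nodes outside $\mathcal S$ are stable.* Let $v\notin\mathcal S$. Condition $\nu$ on the label of $v$, and add $v$ to $\mathcal S$. On average over the label, $\mathcal L$ falls by at most $C\log n$. By convexity, the quadratic terms rise on average by at least $\kappa|\mu_v-\mu_v^0|^2$. Maximality forces $|\mu_v-\mu_v^0|^2\le Cn\theta^2\log n$. Then (A.4) gives $\lambda_v(\mu)\le\lambda_v(\mu^0)+\eta\le1-\eta$.

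Now let $J^+$ be the part of $J(\mu^0)$ with eigenvalues above $1$. Its entries are $O(1/n)$. Put $J_v=J(\mu)$ for $v\notin\mathcal S$, and $J_v=J(\mu)-J^+\preceq2I$ for $v\in\mathcal S$. The hypotheses of Lemma A.4 hold.

For $v\in\mathcal S$ the constant label gives $|\Phi^\top R_v|\le C$, so $R_v^\top J^+R_v\le C$. For these nodes we also have $-\log\det(I-V_vJ_v)\le C$ and $\operatorname{tr}\ell(A_v)\ge-C$. Thus (A.2) and Lemma A.4 yield
$$\mathcal L(\nu)\le F(\mu)+G(\mu)+C\,\#\mathcal S+Ln\theta .$$
Since $\mu\in\mathcal C$, combining this with (A.10) finishes the proof. ∎

**LEMMA A.6.** *Let $\mathcal C\subset\mathcal K$ be compact and convex, and put $\mathcal M(\mathcal C)=\{\mu\in\mathcal C:F(\mu)\ge\max_{\mathcal C}F-n^{7/4}\}$. The networks in $\mathcal C$ at operator distance more than $r$ from $\mathcal M(\mathcal C)$ contribute at most $\exp(\max_{\mathcal C}F-n^{7/4}/2)$ to $Z(\mathcal C)$.*

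*Proof.* A network has at most $n^{2/3}$ eigenvalues of modulus above $n^{2/3}$. Round these eigenvalues and their eigenvectors to precision $n^{-3}$. This splits $\mathcal C\cap\mathcal G_n$ into at most $\exp(Cn^{5/3}\log n)$ classes, each of operator diameter at most $3n^{2/3}$.

Let $\mu\in\mathcal C$ be the mean of the Gibbs law on a class. By (A.1) and (A.2), the class has weight at most $\exp(F(\mu)+Cn^{5/3})$. If it contains one of the networks in the statement, then $\mu\notin\mathcal M(\mathcal C)$. Summing over these classes gives the result. ∎

### A.4. Proof of Theorem 3.1

The lower bound is Lemma A.2, applied at a maximizer of $F+G$.

For $\mu\in\mathcal M$ let $\mathcal B(\mu)=\{\mu'\in\mathcal K:\|\mu'-\mu\|\le3r\}$. A maximizer of $F$ on this set lies in $\mathcal M$, so it has at most $m_n$ marginal nodes. Suppose that $\mathcal M$ is covered by subsets of $|\cdot|$-diameter at most $r$, and pick a point $\mu^i$ in each. Lemmas A.5 and A.6 give
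$$Z\le e^{\max F-n^{7/4}/2}+e^{Cm_n\log n+Ln\theta}\sum_i\exp\max_{\mathcal B(\mu^i)}(F+G).\tag{A.11}$$
This proves the upper bound.

To bound $N_n$, give each node the coordinates
$$y_v(\mu)=\big(\sqrt n\,\Phi^\top e_v,\ \Phi^\top\mu_v/\sqrt n\big)\in[-C,C]^{2k},\qquad\Phi=\Phi(\mu).$$
Let $\mu,\mu'\in\mathcal M$, with $H=\mu'-\mu$ and $\Phi'=\Phi(\mu')$. Since $J$ is affine in $\mu$, (A.3) gives
$$|H|^2\le4n^{7/4}+C\|H\Phi\|_F^2+C\|H\Phi'\|_F^2 .$$
Write $H\Phi=(\mu'\Phi'-\mu\Phi)+\mu'(\Phi-\Phi')$, and similarly for $H\Phi'$. We obtain
$$|\mu-\mu'|^2\le4n^{7/4}+Cn\sum_v|y_v(\mu)-y_v(\mu')|^2.\tag{A.12}$$
Rounding all coordinates to precision $1/n$ shows that $\log N_n\le Cn\log n$. ∎

### A.5. Proof of Theorem 3.2

Let $\sigma(x)=1/(1+e^{-x})$, and define the mean-field update $(\mathcal T\mu)_{uv}=\sigma(\partial_{uv}Q(\mu))$ for $u\ne v$. Here
$$\partial_{uv}Q(\mu)=2\alpha_{uv}+\frac\beta n\big((\mu\mathbf 1)_u+(\mu\mathbf 1)_v\big)+\frac{4\gamma}n(\mu^2)_{uv}.$$
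The matrix $\mathcal T\mu$ maximizes the $4$-strongly concave function $x\mapsto\langle\nabla Q(\mu),x\rangle+\sum_eh(x_e)$. With (A.1), this gives
$$F\big(\mu+t(\mathcal T\mu-\mu)\big)\ge F(\mu)+(2t-Ct^2)|\mathcal T\mu-\mu|^2\qquad(0\le t\le1).$$
Hence, for parameters of any sign,
$$|\mu-\mathcal T\mu|^2\le C\big(\max F-F(\mu)\big),\qquad|\mathcal T\mu-\mathcal T\mu'|\le C\|\mu-\mu'\|.\tag{A.13}$$
The second bound uses $\|\mu^2-\mu'^2\|_F\le2n\|\mu-\mu'\|$.

Suppose first that $\max\{\beta,0\}+4|\gamma|\le2-1/B$. Then $J\preceq(2-1/B)I$, so $m_n=0$ and $|G|\le Cn$. By (A.3), $\mathcal M$ has diameter $O(n^{7/8})$, so $N_n=1$. Theorem 3.1 gives the first two claims.

In the remaining case, $\beta,\gamma\ge0$ and $\beta+4\gamma\ge1$. The off-diagonal entries of $\mathcal T\mu$ always lie in an interval $[c_0,1-c_0]$. Clipping the off-diagonal entries of $\mu$ to this interval does not decrease $F$, because $\partial_eF$ has the sign of $(\mathcal T\mu-\mu)_e$. By (A.13), clipping moves a point of $\mathcal M$ by at most $Cn^{7/8}$. For clipped $\mu$, the off-diagonal entries of $J$ lie in $[c/n,C/n]$.

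**Step 1: $N_n\le n^2$.** Let $\mu,\mu'\in\mathcal M$ be clipped, and let $\hat\mu$ be their entrywise maximum. The mixed partial derivatives of $F$ are nonnegative, so
$$F(\hat\mu)+F(\mu\wedge\mu')\ge F(\mu)+F(\mu').$$
Thus $F(\hat\mu)\ge\max F-2n^{7/4}$.

Put $P=\hat\mu-\mu'$ and $P'=\hat\mu-\mu$, with row sums $p_u$ and $p'_u$. Since $\hat\mu^2-\mu'^2=P\hat\mu+\mu'P$, we have $(\mathcal T\hat\mu-\mathcal T\mu')_{uv}\ge c(p_u-1)/n$. The same argument applies to $P'$. By (A.13), for $u\ne v$,
$$P_{uv}\ge cp_u/n-E_{uv},\qquad P'_{uv}\ge cp'_v/n-E_{uv},$$
where $E$ has nonnegative entries and $|E|\le Cn^{7/8}$.

One of $P_{uv}$ and $P'_{uv}$ is zero. Hence $p_up'_v\le n\min\{p_u,p'_v\}\le Cn^2E_{uv}$. Summing over $u$ and $v$, with the diagonal contributing at most $n^3$, gives
$$\Big(\sum_up_u\Big)\Big(\sum_vp'_v\Big)\le Cn^{31/8}.$$
If the entry sums of $\mu$ and $\mu'$ differ by at most $1$, then so do these two factors. In that case $|\mu-\mu'|^2\le Cn^{31/16}=o(r^2)$. Grouping $\mathcal M$ by the integer part of the entry sum after clipping proves $N_n\le n^2$.

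**Step 2: few nodes are nearly unstable.** We claim that for $\mu\in\mathcal M$ and $\eta\le x\le1/8$,
$$\#\{v:\lambda_v>1-x\}\le Cxn.\tag{A.14}$$
Clipping moves all but $Cn^{7/8}$ rows by at most $n^{7/16}$. By (A.4), it changes $\lambda_v$ by at most $\eta$ for those rows. It is therefore enough to bound the size $s$ of $\mathcal S=\{v:\lambda_v>1-2x\}$ when $\mu$ is clipped.

For $v\in\mathcal S$, let $z_v$ be a nonnegative Perron eigenvector of $V_vJ$, scaled to have largest entry $1$. Its eigenvalue is $\lambda_v\ge3/4$. The eigenvalue equation gives $z_v(v)=0$ and $\sum_uz_v(u)\ge cn$, and then $z_v(u)\ge c$ for all $u\ne v$. Put $z_v=0$ for $v\notin\mathcal S$, and define $H_{uv}=z_v(u)+z_u(v)$.

Since $J$ has nonnegative entries, the second derivative of $F$ in direction $H$ satisfies
$$\begin{aligned}\sum_vH_v^\top JH_v-\sum_{u<v}\frac{H_{uv}^2}{V_{uv}}&\ge\sum_{v\in\mathcal S}\sum_{u\ne v}\frac{(\lambda_v-1)z_v(u)^2+(2\lambda_v-1)z_v(u)z_u(v)}{V_{uv}}\\&\ge cs(s-1)-Cxns .\end{aligned}$$
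If $s$ exceeds a large multiple of $xn$, this is at least $\eta^2n^2$. The third derivative of $t\mapsto F(\mu+tH)$ is $O(n^2)$ for $|t|\le c_0/4$. Taking $t=c\eta^2$ then gives
$$F(\mu+tH)+F(\mu-tH)\ge2F(\mu)+c\eta^6n^2>2\max F .$$
This contradiction proves (A.14).

**Step 3.** By (A.14), $m_n\log n\le C\eta n\log n\le Cn^{1-\delta}$. With Step 1 and Theorem 3.1, this proves the first claim.

Next, $\operatorname{tr}\ell(A_v)\le C(1+\ell(\lambda_v))$. Summing (A.14) over dyadic $x$ gives $\sum_v\ell(\lambda_v)\le Cn$. Thus $|G|\le Cn$ on $\mathcal M$. The maximizers of $F+G$ lie in $\mathcal M$, so the second claim follows.

Finally, let $\beta,\gamma\ge0$ be arbitrary. At a maximizer of $F$ we have $\mu=\mathcal T\mu$, so all $V_e\ge c$. Since $\ell(\lambda)\ge\lambda$,
$$G\ge\frac\beta n\sum_eV_e+\Theta\ge c(\beta+\gamma^2)n .$$
The last claim follows from the lower bound in Theorem 3.1. ∎

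### A.6. Proof of Theorem 3.3

The function $S$ is upper semicontinuous, and $0\le S\le n\log n$. So $\Xi=\max(F+G+S)$ is attained, and every maximizer lies in $\mathcal M$. Put $s=m_n+n\theta$.

**Step 1: the rows form clusters.** Fix $\mu\in\mathcal M$. Call $v$ *regular* if it is not marginal and $|(\mu-\mathcal T\mu)_v|\le n^{7/16}$. By (A.13), at most $m_n+Cn^{7/8}$ nodes are irregular.

Let $u,v$ be regular nodes of the same type, and put $z=\mu_u-\mu_v$. For $j\ne u,v$ we have $\partial_{uj}Q-\partial_{vj}Q=(Jz)_j$. The mean value theorem gives
$$z=\bar VJz+z_0,\qquad|z_0|\le Cn^{7/16}.\tag{A.15}$$
Here $\bar V$ is diagonal, and $\bar V_{jj}$ is a value of $\sigma'$ between $\partial_{uj}Q$ and $\partial_{vj}Q$. For $j=u,v$ we set $\bar V_{jj}=V_{vj}$. Note that (A.15) uses only the bound on $\mu-\mathcal T\mu$ in rows $u$ and $v$.

We have $|\bar V_{jj}-V_{vj}|\le|(Jz)_j|+|(\mu-\mathcal T\mu)_{vj}|$ and $\max_j|(Jz)_j|\le C|z|/\sqrt n$. Also
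$$(I-V_vJ)^{-1}=I+V_v^{1/2}(I-A_v)^{-1}V_v^{1/2}J$$
has norm at most $C/\eta$. Thus $\eta|z|\le C|z|^2/\sqrt n+Cn^{7/16}$, which means that
$$|z|\le Ln^{7/16}\quad\text{or}\quad|z|\ge c\eta\sqrt n.\tag{A.16}$$
The first alternative is therefore an equivalence relation on the regular nodes of each type. We call its classes *clusters*.

Since $0\preceq\bar V\preceq I/4$, (A.15) also gives
$$4|z-z_0|^2\le(z-z_0)^\top Jz\le|z|^2+C|\Phi^\top z|^2+C|z_0||z| .$$
So $|z|\le C|\Phi^\top z|+Cn^{7/16}$. Different clusters of one type thus have $c\eta$-separated values of $\Phi^\top\mu_v/\sqrt n$ in the unit ball of $\mathbb R^k$. If $\delta\le1/(8k)$, the total number of clusters is at most $\sqrt n\,(C/\eta)^k\le Cn^{3/4}$.

**Step 2: counting partitions.** Let $\mathcal P(\mu)$ be the partition into clusters and irregular singletons. It has at most $s$ blocks. Let $\Omega(\mathcal P)$ be the number of images of a partition $\mathcal P$ under type-preserving permutations. By Stirling's formula,
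$$\log\Omega(\mathcal P(\mu))=\sum_v\log\frac{\#\{u:\tau_u=\tau_v\}}{\text{size of the block of }v}+O(s\log n)=S(\mu)+O(s\log n).\tag{A.17}$$

To check the second equality, note that irregular nodes contribute $O(s\log n)$ to both sums. Consider a cluster of size $a$, with $a'$ irregular nodes of its type whose rows are within $\eta^2\sqrt n$ of a row in the cluster. Its contributions to the two sums differ by at most $a\log(1+a'/a)\le a'$. By (A.16), each irregular node is counted for at most one cluster.

Now let $\mu,\mu'\in\mathcal M$ satisfy $\|\mu-\mu'\|\le3r$. By (A.13), $|\mu-\mu'|\le Cr$. So at most $Lr^2/n\le s$ rows differ by more than $\eta^2\sqrt n$. By (A.16), $\mathcal P(\mu)$ and $\mathcal P(\mu')$ agree once we delete these nodes and the irregular nodes of both matrices. This deletes at most $3s$ nodes, with two consequences:

1. Given $\mu$, there are at most $e^{Cs\log n}$ possible partitions $\mathcal P(\mu')$.
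2. By (A.17), $S(\mu')=\log\Omega(\mathcal P(\mu))+O(s\log n)$.

**Step 3: lower bound.** Let $\mu$ attain $\Xi$, and let $q$ be the law from Lemma A.2. Draw a network from $q$ and relabel it by a uniform type-preserving permutation $\omega$. Call the result $X$, and let $\mu^\omega$ be the relabeled matrix. Since $Q$ is invariant under relabeling, the Gibbs principle gives
$$\log Z\ge\mathcal L(q)+\mathcal I(\omega;X)\ge\mathcal L(q)+\log\Omega(\mathcal P(\mu))-\mathcal H\big(\mathcal P(\mu^\omega)\,\big|\,X\big),$$
where $\mathcal I$ is mutual information.

With probability at least $1-e^{-n}$, we have $\|X-\mu^\omega\|\le r$. By the first consequence above, for a given $X$ this event leaves at most $e^{Cs\log n}$ possible partitions. Fano's inequality bounds the conditional entropy by $Cs\log n$. With (A.17), we get $\log Z\ge\Xi-Cs\log n$.

**Step 4: upper bound.** The eigenvalue equation for $\Phi$ gives $|y_u(\mu)-y_v(\mu)|\le C|\mu_u-\mu_v|/\sqrt n$. Group the points of $\mathcal M$ by the partition $\mathcal P(\mu)$ and by the coordinates $y_v(\mu)$ of the first node of each block, rounded to precision $1/n$. There are at most $e^{Cs\log n}$ groups per partition. By (A.12) and (A.16), each group has squared diameter at most $Ln^{15/8}\le r^2$.

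Take a representative $\mu$ of a group. For every $\mu'\in\mathcal B(\mu)$,
$$(F+G)(\mu')\le\Xi-\log\Omega(\mathcal P(\mu))+Cs\log n .$$
For $\mu'\in\mathcal M$ this is the second consequence above. For $\mu'\notin\mathcal M$ it holds because $F(\mu')<\max F-n^{7/4}$.

The sum of $1/\Omega(\mathcal P)$ over the partitions that occur is at most the number of their orbits. An orbit is determined by the types and sizes of at most $s$ blocks, so there are at most $e^{Cs\log n}$ orbits. Now (A.11) gives $\log Z\le\Xi+Cs\log n+Ln\theta$. ∎

### A.7. Proof of Theorem 3.4

The potential $Q_{\phi,Y}(x)=Q(x)-\frac12\|Y-xU_\phi\|_F^2$ has interaction matrix $J-U_\phi U_\phi^\top$. It belongs to the class of A.1 when $\|Y\|_F\le n^2$. Let $Z_{\phi,Y}(\cdot)$ be the associated sums. For every list of landmarks, Gaussian integration gives
$$Z=\sum_\phi\int Z_{\phi,Y}(\mathcal K_\phi)\,dY .$$

**Lower bound.** For $\|Y\|_F\le n^2$, apply Lemma A.2 at the maximizer in the definition of $\psi_n^{SMF}$. The resulting law is supported on $\mathcal K_\phi$. The region $\|Y\|_F>n^2$ contributes at most $e^{-cn^4}$ to the sum of integrals defining $\psi_n^{SMF}$, because $\|\mu U_\phi\|_F\le Cn$. Since $Z\ge1$, we obtain $\log Z\ge n^2\psi_n^{SMF}-L\sqrt n$.

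**Upper bound.** Fix a network $X$, and choose the landmarks independently and uniformly. Then $\phi\phi^\top/d$ is an average of $d$ independent matrices with mean $X^2/n$ and Frobenius norm at most $n$. By Chebyshev's inequality and averaging over $X$, there is a list $\mathbf v$ for which
$$\|\phi\phi^\top/d-X^2/n\|\le2n/\sqrt d\tag{A.18}$$
has $\pi_n$-probability at least $3/4$. Fix this list.

Let $\mathcal C_{\phi,Y}$ be the convex hull of the networks in $\mathcal K_\phi$ that satisfy both (A.18) and $\|Y-XU_\phi\|_F^2\le4n(d+1)$. For each $X$, the second condition has Gaussian probability at least $3/4$. Hence
$$Z\le2\sum_\phi\int Z_{\phi,Y}(\mathcal C_{\phi,Y})\,dY.\tag{A.19}$$
The set $\mathcal C_{\phi,Y}$ is empty unless $\|Y\|_F\le Cn$.

Let $X,X'$ satisfy both conditions, and put $H=X-X'$. For fixed $d$, the second condition gives $\|H\phi\|^2=O(n^2)$. By (A.18), for large $n$,
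$$\|HX\|^2=\|HX^2H\|\le3n^4/\sqrt d,$$
and the same holds for $X'$. So $\|H\|^2=\|HX-HX'\|\le4n^2d^{-1/4}$.

It follows that $\|\phi\phi^\top/(dn)-\mu^2/n^2\|\le6d^{-1/8}$ for all $\mu\in\mathcal C_{\phi,Y}$. Since $\beta\le9B^2$,
$$J(\mu)-U_\phi U_\phi^\top\preceq4\gamma\frac\mu n-9B^2\frac{\mu^2}{n^2}+54B^2d^{-1/8}I\preceq\Big(\frac49+54B^2d^{-1/8}\Big)I .$$
Choose $d$ so that the right side is at most $I$.

For the potential $Q_{\phi,Y}$, no point of $\mathcal C_{\phi,Y}$ then has a marginal node. By (A.3), $\mathcal M(\mathcal C_{\phi,Y})$ has diameter at most $2n^{7/8}$. Apply Lemma A.5 to the intersection of $\mathcal C_{\phi,Y}$ with an operator ball of radius $3r$ around a point of that set, and Lemma A.6 to the remaining networks. This gives
$$\log Z_{\phi,Y}(\mathcal C_{\phi,Y})\le\max_{\mu\in\mathcal K_\phi}\big\{F(\mu)+G_\phi(\mu)-\tfrac12\|Y-\mu U_\phi\|_F^2\big\}+Ln\theta .$$
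Substituting in (A.19) completes the proof. ∎

### A.8. Proof of Proposition 4.1

Write $\gamma=-t$. Let $o_t$ denote any quantity that tends to zero, uniformly over $\mu\in\mathcal M$, when first $n\to\infty$ and then $t\to\infty$. Let $f(x)=2\alpha x+h(x)$. It has maximum $f_*>0$ at $p=\sigma(2\alpha)$, and $f(0)=0$. Then
$$F(\mu)=\sum_ef(\mu_e)-\Pi(\mu),\qquad\Pi(\mu)=\frac{2t}{3n}\operatorname{tr}\mu^3 .$$
A bipartite matrix shows that $\max F\ge f_*\lfloor n^2/4\rfloor$.

**Global structure.** Let $\mu\in\mathcal M$. Since $\Pi\le f_*n^2$, the graph $\{e:\mu_e>t^{-1/4}\}$ has $O(t^{-1/4})n^3$ triangles. Since $\sum_ef(\mu_e)\ge F(\mu)$, it has at least $(1/4-o_t)n^2$ links.

We use the removal lemma (Ruzsa and Szemerédi, 1978) and the stability theorem (Simonovits, 1968). Together they say that a graph with $o(n^3)$ triangles and at least $(1/4-o(1))n^2$ links differs in $o(n^2)$ pairs from a balanced complete bipartite graph. Let $K$ be this graph, with sides $\mathcal U_1,\mathcal U_2$. Then $\sum_ef(\mu_e)\le(f_*/4+o_t)n^2$. Near-optimality and the strong concavity of $f$ force
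$$\Pi(\mu)=o_tn^2,\qquad|\mu-pK|^2=o_tn^2 .$$

**Individual rows.** Put $\Lambda(z)=\sum_jf(z_j)-\frac{2t}nz^\top\mu z$. Since $\sum_v\Lambda(\mu_v)=2\sum_ef(\mu_e)-3\Pi$, some row $z^*$ has $\Lambda(z^*)\ge(f_*/2-o_t)n$.

Take any $m=\lceil n^{7/8}\rceil$ nodes. Replace their rows by $z^*$, setting the links among them to zero. This changes $F$ by $\sum_v(\Lambda(z^*)-\Lambda(\mu_v))+O(tm^2)$, where the sum is over those nodes. The change is at most $n^{7/4}$. So all but $m$ rows satisfy $\Lambda(\mu_v)\ge\Lambda(z^*)-n/t$.

Such a row $z$ has $z^\top\mu z=O(n^2/t)$, and hence $z^\top Kz=o_tn^2$. Its sum over one of the two sides is therefore $o_tn$. The lower bound on $\Lambda(z)$ then forces $|z-p1_{\mathcal U_i}|^2=o_tn$ for $i=1$ or $i=2$.

Call a node *good* if its row has this property and $|(\mu-\mathcal T\mu)_v|\le n^{7/16}$, and color it by $i$. All but $O(n^{7/8})$ nodes are good. Since $|\mu-pK|^2=o_tn^2$, each color has $(1/2+o_t)n$ nodes. Good nodes $u,v$ of the same color have $(\mu^2)_{uv}\ge p^2n/4$, so
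$$(\mathcal T\mu)_{uv}\le e^{2\alpha-tp^2}.$$

**The correction terms.** Among any three good nodes, two have the same color. For good $v$ this gives
$$\|A_v\|_F^2=\frac{16t^2}{n^2}\sum_{u,w}V_{vu}V_{vw}\mu_{uw}^2=o_t .$$
For large $t$, good nodes are thus not marginal, and $m_n=O(n^{7/8})$. Since $\operatorname{tr}A_v=0$, we also get $G(\mu)=o_tn$.

For good nodes $u,v$ of the same color, the same estimate holds with the matrix $\bar V$ of (A.15) in place of $V_v$, because $\sigma'\le\sigma$. So $I-\bar VJ$ has a bounded inverse, and $|\mu_u-\mu_v|=O(n^{7/16})$. Rows of different colors are at distance of order $\sqrt n$. Therefore $S(\mu)=(\log2+o_t)n$.

These estimates hold throughout $\mathcal M$, which contains the maximizers of $F$, $F+G$ and $F+G+S$. Theorem 3.3 now gives the proposition. ∎
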